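# When a Model-Free Safety Filter Is a Model: Identifying Control-Affine Dynamics from Accepted Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-action control barrier function (SACBF) decides which inputs are safe without consulting a model. We ask whether these yes/no decisions nevertheless determine the model. We consider discrete-time control-affine plants with $n$ states and $m\ge2$ independent inputs, a known safe set, and a filter that accepts exactly the inputs leading into this set. For almost every polynomial perturbation of a $C^2$ barrier function, any regular piece of the decision boundary at a state determines the drift and the input matrix at that state, for every such plant. For analytic barrier functions, we constrain the exceptions. Unless part of the boundary of the safe set is tangent to a nonzero polynomial vector field of degree at most $41n^2$, almost every model is determined, among models crossing this boundary transversally, up to its local affine symmetries. This covers almost all tanh networks with at least $n$ first-layer units. In both settings, a filter with error $\varepsilon$ locally determines the model within $O(\varepsilon)$. For two inputs confined to a ball of radius $\tau$, the constant is generically of order $\tau^{-(3n-1)}$. For more inputs, we find the generic exponent up to an absolute additive constant.

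## I. Introduction

### A. Background

A safety filter rejects inputs that would take the state out of a safe set. Classical filters do so by predicting the next state. SACBFs [2] and safety Q-functions [3], [4] replace the prediction by the sign of a function of the current state and input. He, Shi, van den Boom, and De Schutter [1] learn such functions from transitions. They contrast this direct route with the indirect one, which begins by identifying the plant.

That a filter stores no model does not tell us how much it knows. At a given state, a control-affine plant has $n(m+1)$ parameters. In continuous time, a barrier constraint is a half-space of inputs [5], so it involves only $m+1$ combinations of them. In discrete time, the safe inputs form an $m$-dimensional slice of the safe set, and the model specifies where the slice is cut. If the shape of the slice betrays its position, the direct method has identified the plant after all.

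Related questions have been studied for other control objects. For linear systems, data can suffice for stabilization without sufficing for identification, whereas optimal regulation essentially requires identification [6]. In reinforcement learning (RL), models have been extracted from policies for many goals [7] and from numerical Q-values [8], [9]. A safety filter offers much less: one constraint, and one bit for each proposed input. To our knowledge, it has not been asked whether these bits determine the dynamics.

### B. Contributions

For control-affine plants with at least two independent inputs, at states where the filter has a regular decision boundary, we prove the following.

(1) For almost every perturbation of the barrier function, the accepted inputs determine every model (Theorem 1).

(2) An analytic safe set without a polynomial tangent field of bounded degree reveals almost every model, among transversal competitors and up to local affine symmetries (Theorem 2). Generic tanh networks meet this hypothesis exactly when their first layer has at least $n$ units (Proposition 1).

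(3) In both cases, identification is locally Lipschitz in the learning error (Theorem 3). We also determine how the constant generically grows as input authority shrinks. The exponent is exact for two inputs and is found within $11$ otherwise (Theorem 4).

## II. Preliminaries and problem formulation

### A. Problem formulation

Consider the plant
$$x^+=f(x,u)=a(x)+b(x)u,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m,$$
with the state constraint $h(x)\le0$.

**Assumption 1.** We have $2\le m\le n$, and $b(x)$ has rank $m$.

We fix a state $x$ and call the affine map $\theta(u)=a+bu$ the *model* at $x$. Injective affine maps form an open subset $\Theta$ of a Euclidean space of dimension
$$D=n(m+1).$$
No relation between the models at different states is assumed.

Given a control barrier function (CBF) $B$ with rate $\beta_B\in(0,1]$, Proposition 1 of [1] constructs the SACBF
$$Q^B(x,u)=\max\{h(x),\,B(f(x,u))/\beta_B\}.$$
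When $h(x)\le0$, the constraint $Q^B\le0$ accepts the inputs
$$A_\theta=\{u\in U: B(\theta(u))\le0\}.$$
We regard $B$ as known. It is given in the supervised method of [1]. In the RL method, it is the reachability value $B^*=\min_uQ^{B*}(\cdot,u)$.

**Problem:** Does $A_\theta$ determine $\theta$, and how accurately does an approximation of $A_\theta$ do so?

### B. Decision boundaries

Let $B$ be $C^2$ on an open set $\Omega\subset\mathbb R^n$, and put
$$\Sigma=\{y\in\Omega:B(y)=0,\ \nabla B(y)\ne0\}.$$

**Definition 1 (Crossing and window).** A pair $(\theta,u_0)\in\Theta\times\mathbb R^m$ is a *crossing* if $\theta(u_0)\in\Sigma$ and $b^\top\nabla B(\theta(u_0))\ne0$. The zero set of $B\circ\theta$ is then a hypersurface near $u_0$. A *window* is a small neighborhood of $u_0$ in this hypersurface.

If $u_0\in\operatorname{int}U$, a window separates accepted from rejected inputs. Hence any model $\theta'$ with $A_{\theta'}=A_\theta$ and $\theta'(u_0)\in\Omega$ maps a window into $\{B=0\}$.

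**Definition 2 (Tangent field).** A *tangent field* of a crossing is a nonzero polynomial map $\xi:\mathbb R^m\to\mathbb R^n$ such that
$$\nabla B(\theta(u))\cdot\xi(u)=0\quad\text{on some window.}$$

A tangent field of degree at most one is a change of the model that does not move the window to first order.

We will use the following *charts*. After permuting the inputs and changing a sign, we have $\partial_{u_m}(B\circ\theta)(u_0)>0$. By the implicit function theorem, the crossings near $(\theta,u_0)$ are the pairs $(\vartheta,\gamma_\vartheta(s))$, where
$$\gamma_\vartheta(s)=(s,\psi_\vartheta(s)).$$
Here $\vartheta$ ranges over a ball around $\theta$, and $s$ over a ball $O\subset\mathbb R^{m-1}$. The function $\psi$ is jointly as smooth as $B$, and we shrink the balls so that it extends past their closures. Countably many charts cover all crossings.

## III. Identification from exact decisions

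We first treat almost every barrier function and every model. We then turn to a prescribed barrier function and almost every model.

### A. Generic barrier functions

**Theorem 1 (Generic identification).** Let $B_0\in C^2(\mathbb R^n)$, and let $F:\Omega\to\mathbb R^n$ be a $C^2$ diffeomorphism onto its image. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $4D+1$. Under Assumption 1, for almost every $p\in\mathcal P$, every crossing $(\theta,u_0)$ of $B=(B_0+p)\circ F$ has these properties:

(i) The only model in $\Theta$ that maps a window into $\{B=0\}$ is $\theta$.

(ii) There is no tangent field of degree at most one.

*Proof.* We use the dimension count familiar from embedding theorems [11], [12]. Consider $C^1$ equations in $(\lambda,p)$, with $\lambda$ in an open subset of $\mathbb R^r$. Suppose that they are affine and surjective in $p$ for each $\lambda$, and that there are more than $r$ of them. Their solution set is a manifold of dimension less than $\dim\mathcal P$, so for almost every $p$ there is no solution.

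Put $K=2D+1$. Polynomials of degree $2K-1=4D+1$ interpolate arbitrary values at $2K$ distinct points. They also interpolate arbitrary values and gradients at $K$ distinct points. Since $F$ is a diffeomorphism, this gives surjectivity in all the systems below.

First take the $2n+1$ equations $B(y+iv)=0$, $0\le i\le2n$, in the unknowns $(y,v)$ with $v\ne0$. It follows that, for almost every $p$, the set $\{B=0\}$ contains no segment. Since $m\ge2$, no window then lies in an affine hyperplane. Thus a nonzero affine map cannot vanish on a window.

Next fix $K$ lines in $\mathbb R^m$, each parallel to a coordinate axis and passing through a rational point. There are countably many such choices. With $u_i$ ranging over the $i$th line, consider the two systems
$$B(\theta(u_i))=B(\theta'(u_i))=0,\qquad 1\le i\le K,\tag{1}$$
$$B(\theta(u_i))=\nabla B(\theta(u_i))\cdot\xi(u_i)=0,\qquad 1\le i\le K.\tag{2}$$
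In (1), we require the $2K$ image points to be distinct. In (2), $\xi$ is affine, the points $\theta(u_i)$ are distinct, and all $\xi(u_i)$ are nonzero. Each system has $2K$ equations and $2D+K<2K$ unknowns. For almost every $p$, none of these systems is solvable.

If (i) fails with $\theta'\ne\theta$, the two models differ at some point of the window. They therefore have disjoint images on a small piece of it. This piece is a graph over a coordinate hyperplane, so it meets $K$ of the lines at distinct points. Both models are injective, so we obtain a solution of (1). If (ii) fails, a piece on which $\xi\ne0$ gives a solution of (2) in the same way. ∎

Take $F=\mathrm{id}$ and $\Omega=\mathbb R^n$. Then $A_\theta$ determines $\theta$ whenever there is a crossing in $\operatorname{int}U$. If $B_0$ satisfies the CBF inequalities strictly on a compact state space, so does $B_0+p$ for small $p$.

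**Remark 1.** The map $F$ accommodates parts of the maximal safe set, which is the target of RL. Let $U$ be a polytope, and suppose that $f(\cdot,w)$ is a $C^2$ local diffeomorphism for each vertex $w$. The finite compositions of these maps, restricted to rational balls on which they are injective, form a countable family. For almost every constraint $h+p$, Theorem 1 therefore holds for all these $F$ at once. It applies on any such ball in which the maximal safe set equals $\{(h+p)\circ F\le0\}$, and gives uniqueness among models leading into that ball.

### B. The exceptional safe sets

Some safe sets do hide the model. If $\sigma$ is an affine symmetry of the safe set, then $A_{\sigma\circ\theta}=A_\theta$, and an ellipsoid has a continuum of such symmetries. There is also an algebraic mechanism. If $B$ is a polynomial of degree $d$, then $A_\theta$ depends only on the $\binom{m+d}{m}$ coefficients of $B\circ\theta$. When this number is less than $D$, every open set of models contains two with the same accepted inputs.

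In both examples, a polynomial vector field is tangent to $\Sigma$. We show that, in the absence of such a field, affine symmetries account for all ambiguity at almost every model.

**Assumption 2.** The function $B$ is real analytic on $\Omega$. No nonzero polynomial vector field $\Xi$ of degree at most $41n^2$ satisfies $\nabla B\cdot\Xi=0$ on a nonempty open subset of $\Sigma$.

The difficulty is that an ambiguity may vary arbitrarily from slice to slice. The next lemma assembles relations on separate lines into one relation in space.

**Lemma 1.** Let $g_1,\dots,g_N$ be analytic on a ball. Suppose that, for all $(y,v)$ in a nonempty open set, the $3N$ functions
$$t\mapsto t^l g_i(y+tv),\qquad l=0,1,2,$$
are linearly dependent near $t=0$. Then $\sum_i\pi_ig_i=0$ for polynomials $\pi_i$, not all zero, of degree at most $\binom{3N}{2}$.

*Proof.* Let $r<3N$ be the largest dimension of the span of these functions, attained at $(y,v_0)$. The case $r=0$ is trivial. Moving $y$ slightly along its line changes the span only by a shift of $t$. We may thus assume that the Wronskian of a basis is nonzero at $t=0$.

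Translate $y$ to the origin. Write $g_i=\sum_jg_{i,j}$, where $g_{i,j}$ is homogeneous of degree $j$ and is zero for $j<0$. The Taylor coefficients of our functions form the polynomial matrix
$$G(v)=\big[g_{i,j-l}(v)\big],$$
with rows $j\ge0$ and columns $(i,l)$. Its minors of size $r+1$ vanish on an open set, hence identically. Some minor of size $r$ in the rows $0,\dots,r-1$ is nonzero at $v_0$.

Cramer's rule gives a nonzero polynomial vector $c(v)$ with $G(v)c(v)=0$, whose nonzero entries are signed minors of those rows. Their degrees are at most $\binom r2$.

Choose an integer $e$ such that the homogeneous parts $\tilde c_{il}$ of $c_{il}$ of degree $e+l$ are not all zero. The part of degree $e+j$ of the $j$th equation is
$$\sum_{i,l}\tilde c_{il}\,g_{i,j-l}=0.$$
Summing over $j$ gives $\sum_i\pi_ig_i=0$ with $\pi_i=\sum_l\tilde c_{il}$. The summands of $\pi_i$ have different degrees, so some $\pi_i$ is nonzero. ∎

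**Lemma 2.** Under Assumptions 1 and 2, there is a null set $Z\subset\Theta$ such that no crossing $(\theta,u_0)$ with $\theta\notin Z$ has a tangent field of degree at most two.

*Proof.* Work in a chart around $(\theta,u_0)$. By analytic continuation in $s$, a crossing of $\vartheta$ in this chart has such a field exactly when the functions
$$s\mapsto\gamma_\vartheta(s)^\alpha\,\partial_iB(\vartheta(\gamma_\vartheta(s))),\qquad|\alpha|\le2,\quad 1\le i\le n,$$
are linearly dependent. Their Gram determinant in $L^2(O)$ is analytic in $\vartheta$. It suffices to show that it is not identically zero, so suppose that it is.

Choose affine state coordinates with $\theta(u_0)=0$, $be_1=e_1$, and $be_m=e_n$. Near the origin, $\Sigma$ is a graph $y_n=\varphi(y')$. For $(y',v)$ near $(0,e_1)$ in $\mathbb R^{n-1}\times\mathbb R^{n-1}$, some model in the chart satisfies
$$\vartheta(u_0+te_1+ze_m)=(y'+tv,z).$$
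Restricting its tangent field to this plane of inputs gives a polynomial map $\xi(t,z)$ of degree at most two with
$$\xi_n(t,\varphi)-\sum_{i<n}\xi_i(t,\varphi)\,\partial_i\varphi=0\quad\text{along }y'+tv.\tag{3}$$
We can arrange that $\xi\ne0$. If the restriction is zero, take parallel input planes converging to this one on which the field is not identically zero. Normalize these restrictions and pass to a convergent subsequence. The limit satisfies (3).

Lemma 1 now applies to the $3n$ functions $\varphi^j$ and $\varphi^j\partial_i\varphi$, where $0\le j\le2$ and $i<n$. In the resulting relation, replace the factors $\varphi^j$ by $y_n^j$. This produces a nonzero polynomial vector field tangent to the graph. Its degree is at most $\binom{9n}{2}+2\le41n^2$, contrary to Assumption 2. ∎

Excluding tangent fields of degree one rules out nearby competitors. Excluding those of degree two also controls distant ones.

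**Theorem 2 (Rigidity).** Under Assumptions 1 and 2, the following hold for almost every $\theta\in\Theta$ and each of its crossings $(\theta,u_0)$.

(i) There is no tangent field of degree at most one.

(ii) A crossing $(\theta',u_0)$ shares a window with $(\theta,u_0)$ if and only if $\theta'=\sigma\circ\theta$, where $\sigma$ is an invertible affine map sending a neighborhood of $\theta(u_0)$ in $\Sigma$ into $\Sigma$.

*Proof.* Part (i) follows from Lemma 2, and the "if" in (ii) is immediate. We prove the converse in three steps.

*Step 1: the competitor extends to nearby models.* Around any two crossings $(\theta,u_0)$ and $(\theta',u_0)$, choose a chart for the first and a neighborhood of $\theta'$. Take them so small that $B\circ\vartheta'$ is analytic with nonzero gradient at all points $\gamma_\vartheta(s)$. Countably many such choices suffice. In each, the pairs sharing a window form the analytic set
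$$\Big\{(\vartheta,\vartheta'):\int_OB\big(\vartheta'(\gamma_\vartheta(s))\big)^2\,ds=0\Big\}.$$
A real analytic set is a countable union of analytic submanifolds [13]. By Sard's theorem, the critical values of their projections to $\vartheta$ form a null set. Discard these values and $Z$.

For a remaining $\theta$ with competitor $\theta'$, the projection has a local section. Thus there is an analytic map $\Phi$ on a ball around $\theta$ such that $\Phi(\theta)=\theta'$, and such that $\Phi(\vartheta)$ and $\vartheta$ share the window $\gamma_\vartheta(O)$.

The functions $B(\Phi(\vartheta)(u))$ and $B(\vartheta(u))$ of $(\vartheta,u)$ vanish on a common hypersurface and have nonzero differentials there. These differentials are therefore proportional. Write $L=d\Phi(\vartheta)$, which is a linear operator on affine maps. On the window, every affine $\xi$ satisfies
$$\nabla B(\Phi(\vartheta)(u))\cdot L[\xi](u)=\mu(\vartheta,u)\,\nabla B(\vartheta(u))\cdot\xi(u),\tag{4}$$
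where $\mu\ne0$ does not depend on $\xi$. At $\vartheta=\theta$, a nonzero element of $\ker L$ would be a tangent field. Hence $L$ is invertible, and we shrink the ball so that $\Phi$ is a diffeomorphism. In particular, $\Phi(\vartheta)\notin Z$ for almost every $\vartheta$.

*Step 2: $\Phi$ is affine.* Regard $w\in\mathbb R^n$ as a constant map. Apply (4) to $\xi=u_jw$, and subtract $u_j$ times (4) for $\xi=w$. The right-hand sides cancel. Thus
$$L[u_jw]-u_jL[w]$$
is either zero or a tangent field of degree at most two for $\Phi(\vartheta)$. By Lemma 2 it is zero for almost every $\vartheta$, and by continuity for every $\vartheta$.

Since $u_jL[w]$ is then affine, $L[w]$ is a constant map, say $P(\vartheta)w$. It follows that $L[\xi]=P(\vartheta)\xi$ for all affine $\xi$.

Write $\vartheta=(a,b)$ and $\Phi=(\Phi_a,\Phi_b)$. The last identity says that $\Phi_a$ is independent of $b$ and has derivative $P$ in $a$. Hence $P$ is independent of $b$. Likewise, $\Phi_b$ is independent of $a$, and therefore so is $P$. Thus $P$ is a constant invertible matrix, and
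$$\Phi(\vartheta)(u)=P\vartheta(u)+c+Ru$$
for a constant vector $c$ and a constant matrix $R$.

*Step 3: $R=0$.* Given $y\in\Sigma$ near $\theta(u_0)$ and $u$ near $u_0$, we can adjust the drift to obtain $\vartheta(u)=y$. Therefore
$$B(Py+c+Ru)=0$$
for all such $y$ and $u$. Differentiating in $u$ shows that any nonzero column of $R$ is a constant tangent field for every $\Phi(\vartheta)$ with $\vartheta$ near $\theta$. Lemma 2 gives $R=0$. The map $\sigma(y)=Py+c$ has the required properties. ∎

### C. Neural barrier functions

**Proposition 1.** Let $n\ge2$, and let $B$ be a fully connected tanh network of fixed architecture with an affine output layer. If the first hidden layer has at least $n$ units, Assumption 2 holds on $\mathbb R^n$ for almost all parameters. If it has fewer, every model lies on a line of models with the same accepted inputs.

*Proof.* With fewer than $n$ units, translate the drift along the kernel of the first weight matrix.

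With at least $n$ units, we can choose the parameters so that
$$\Sigma=\Big\{y:\sum_i\tanh y_i=\tfrac12\Big\},$$
by passing this sum through one unit of each later layer. Put $T_i=\tanh y_i$. A polynomial field tangent to an open piece of $\Sigma$ satisfies
$$\sum_i\Xi_i(y)(1-T_i^2)=0\tag{5}$$
there. Continue (5) analytically in the complex hyperplane $H=\{\sum_iT_i=1/2\}$. The $2n$ sets $\{T_i=\pm1\}$ are distinct hyperplanes of $H$. A loop around $\{T_i=1\}$ alone shifts $y_i$ by $\pm\pi\mathrm i$ and preserves the other coordinates.

Consequently, (5) holds at all points of $y+\pi\mathrm i\mathbb Z^n$ with $T$ fixed. Being polynomial in $y$, it holds for all $y\in\mathbb C^n$ and $T\in H$.

The functions $1-T_i^2$ are linearly independent on $H$. For $n=2$ they have different zeros. For $n\ge3$, differentiate a relation with coefficients $\mu_i$ twice along $e_i-e_j$. This gives $\mu_i+\mu_j=0$ for all $i\ne j$, hence $\mu=0$. We conclude that $\Xi=0$.

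To pass to almost all parameters, list the functions $y^\alpha\partial_iB$, $|\alpha|\le41n^2$, as $g_1,\dots,g_M$. The fields
$$X_j=(\partial_nB)\partial_j-(\partial_jB)\partial_n,\qquad j<n,$$
are tangent to the level sets of $B$. In the example, they span the tangent spaces of $\Sigma$, on which the analytic functions $g_l$ are locally independent. Hence there are compositions $X^{I_1},\dots,X^{I_M}$, possibly empty, for which $\Delta=\det[X^{I_k}g_l]$ is nonzero somewhere.

This determinant is analytic in $y$ and the parameters, and it does not involve the output bias. For almost all values of the other parameters, its zero set in $\mathbb R^n$ is null. By the coarea formula, for almost every output bias this zero set contains no open piece of $\Sigma$. A field violating Assumption 2 would force $\Delta=0$ on such a piece. ∎

## IV. Identification under learning errors

**Definition 3 (Accurate filter).** A set $\hat A\subset U$ is *$\varepsilon$-accurate* for $\theta$ if
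$$\{u\in U:B(\theta(u))<-\varepsilon\}\subset\hat A\subset\{u\in U:B(\theta(u))\le\varepsilon\}.$$

The relaxed filter in Theorem 1 of [1] is of this kind. For $\beta_B<1$, it uses an approximation of $Q^B$ with uniform error $\delta$ and the threshold $\delta(1+\beta_B)/(1-\beta_B)$. When $h(x)\le0$, it accepts every input with $B(f(x,u))\le0$. Every accepted input satisfies $B(f(x,u))\le\varepsilon$, where $\varepsilon=2\beta_B\delta/(1-\beta_B)$.

Below, $C$ and $c$ denote positive constants that may change from line to line.

**Theorem 3 (Filter error bounds model error).** Let $(\theta,u_0)$ be a crossing with $u_0\in\operatorname{int}U$ and without tangent fields of degree at most one. There are a neighborhood $\mathcal N$ of $\theta$ and a constant $C$ with the following property. If one set is $\varepsilon$-accurate for both $\theta_1,\theta_2\in\mathcal N$, then
$$\|\theta_1-\theta_2\|\le C\varepsilon.$$
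If $\Omega=\mathbb R^n$ and property (i) of Theorem 1 holds, then $\theta_2$ may instead range over any prescribed compact subset of $\Theta$.

*Proof.* The models range over bounded sets, and accuracy is preserved when $\varepsilon$ increases. It therefore suffices to treat small $\varepsilon>0$.

Take a chart whose inputs lie in a compact subset of $\operatorname{int}U$. For a suitable constant $C_0$, the filter rejects $\gamma_{\theta_1}(s)+C_0\varepsilon e_m$ and accepts $\gamma_{\theta_1}(s)-C_0\varepsilon e_m$. Hence $B\circ\theta_2\ge-\varepsilon$ at the first point and $B\circ\theta_2\le\varepsilon$ at the second. Lipschitz continuity gives
$$|B(\theta_2(\gamma_{\theta_1}(s)))|\le C\varepsilon,\qquad s\in O.\tag{6}$$

If the claim fails, there are sequences with $\theta_1^j\to\theta$ and $\varepsilon_j/\|\theta_2^j-\theta_1^j\|\to0$. In the local case, we can also take $\theta_2^j\to\theta$. In the compact case, (6) shows that every limit point of $\theta_2^j$ maps a window into $\{B=0\}$, so again $\theta_2^j\to\theta$.

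Along a subsequence, the normalized differences $\theta_2^j-\theta_1^j$ converge to an affine map $\xi\ne0$. Divide (6) by $\|\theta_2^j-\theta_1^j\|$ and use $B(\theta_1^j(\gamma_{\theta_1^j}(s)))=0$. The limit shows that $\xi$ is a tangent field, a contradiction. ∎

Thus any procedure that learns an $\varepsilon$-accurate filter also yields an $O(\varepsilon)$-accurate model at this state, without further data. One selects any model in the stated range that is consistent with the filter. Conversely, if $B$ is Lipschitz, an $\varepsilon$-accurate model gives an $O(\varepsilon)$-accurate filter on a bounded $U$.

The constant must deteriorate as we approach continuous time. If $b$ is proportional to the sampling time $\tau$, rescaling the input gives a fixed $b$ and an input set of size $\tau$. We therefore let $U$ be the ball of radius $\tau$ around $u_0$, and put
$$k^*=\min\Big\{k:\binom{m-1+k}{m-1}\ge n(m+1)\Big\}.$$

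For $C^\infty$ barriers, define the *order* of a crossing as the least $k$ with the following property. For each nonzero affine $\xi$, the restriction of $\nabla B(\theta(u))\cdot\xi(u)$ to the window has a nonzero Taylor coefficient of degree at most $k$ at $u_0$. Counting coefficients gives $k\ge k^*$. Let $\Theta(u_0)$ be the set of models with a crossing at $u_0$.

**Theorem 4 (Small input authority).** Under Assumption 1, let $B$ be $C^\infty$ on $\Omega$, and let $(\theta,u_0)$ be a crossing.

(i) Every neighborhood of $\theta$ contains distinct $\theta_1,\theta_2\in\Theta(u_0)$ that admit a common $C\tau^{k^*}$-accurate set for all small $\tau$.

(ii) If the order $k$ is finite, there are a neighborhood $\mathcal N$ of $\theta$ and a constant $C$ such that the following holds for all small $\tau$. A common $\varepsilon$-accurate set for $\theta_1\in\mathcal N\cap\Theta(u_0)$ and $\theta_2\in\mathcal N$ forces
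$$\|\theta_1-\theta_2\|\le C\varepsilon\tau^{-k}.$$

(iii) Let $m=2$, and suppose that no crossing of $\theta$ has a tangent field of degree at most one. Then the order equals $k^*=3n-1$ on an open dense subset of each window.

(iv) Let $m\ge3$. The order is at most $k^*+11$, unless the Taylor coefficients of $B$ at $\theta(u_0)$ of degrees $1,\dots,k^*+12$ satisfy a certain nontrivial polynomial equation depending only on $\theta$.

*Proof.* Translate $u_0$ to $0$ and use a chart.

(i) The manifold $\Theta(0)$ has dimension $D-1$. The function $\psi_\vartheta$ has at most $D-2$ Taylor coefficients of degrees $1,\dots,k^*-1$. A continuous map into a space of lower dimension is not injective on any open set. Hence two distinct nearby models have the same coefficients, and
$$|\psi_{\theta_1}(s)-\psi_{\theta_2}(s)|\le C\tau^{k^*}\quad\text{for }|s|\le\tau.$$
The sets $A_{\theta_1}$ and $A_{\theta_2}$ disagree only between these graphs, where $|B\circ\theta_2|\le C\tau^{k^*}$. Thus $A_{\theta_1}$ is accurate for both models.

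(ii) Let $J(\vartheta)$ collect the Taylor coefficients of $\psi_\vartheta$ up to degree $k$. The derivative of $\psi_\vartheta$ in the direction $\xi$ is
$$-\frac{\nabla B\cdot\xi}{\partial_{u_m}(B\circ\vartheta)},$$
evaluated on the window. So $dJ(\theta)$ is injective, and $\|J(\theta_1)-J(\theta_2)\|\ge c\|\theta_1-\theta_2\|$ near $\theta$. Taylor's formula and the equivalence of norms on polynomials give, for any fixed $c_0>0$,
$$\sup_{|s|\le c_0\tau}|\psi_{\theta_1}(s)-\psi_{\theta_2}(s)|\ge(c\tau^k-C\tau^{k+1})\|\theta_1-\theta_2\|.\tag{7}$$
We may assume $\varepsilon\le c_0\tau$, since otherwise the claim follows from the boundedness of $\mathcal N$. If $c_0$ is small, the inputs used to derive (6) lie in $U$ for $|s|\le c_0\tau$. Since $\partial_{u_m}(B\circ\theta_2)$ is bounded below, (6) bounds the left side of (7) by $C\varepsilon$. This proves (ii).

(iii) A basis of the affine maps gives $3n$ smooth functions $\nabla B\cdot\xi$ on the window, which is a curve. If their Wronskian vanished on an interval, they would be linearly dependent on a subinterval. This is excluded by hypothesis. Wherever the Wronskian is nonzero, the order is $3n-1$.

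(iv) The entries of $dJ(\theta)$ are rational functions of the Taylor coefficients of $B$ up to degree $k+1$. It therefore suffices to give one example of order at most $k^*+11$. Choose state coordinates with $\theta(u)=(u,0)$, write $s=(y_1,\dots,y_{m-1})$, and set
$$B=y_m-\chi(s)+\sum_{i>m}y_is^{\alpha_i},\qquad\chi(s)=\sum_{j<m}(s_j^3+s_j^4).$$
The multi-indices $\alpha_i$ will satisfy $8\le|\alpha_i|\le k^*+8$. On the window, the components of an affine $\xi$ are $\ell_i(s)+c_i\chi(s)$, with $\ell_i$ affine. Thus $\nabla B\cdot\xi=E_1+E_2$, where
$$E_1=\ell_m+c_m\chi-\sum_{j<m}(\ell_j+c_j\chi)(3s_j^2+4s_j^3),\qquad E_2=\sum_{i>m}(\ell_i+c_i\chi)s^{\alpha_i}.$$
Suppose that all coefficients up to degree $k^*+11$ vanish. Since $E_1$ has degree at most $7$ and $E_2$ has no terms below degree $8$, we have $E_1=0$.

For $j<m$, degree $7$ gives $c_j=0$, and degrees $0,1,2$ give $\ell_m=0$ and $\ell_j(0)=0$. Degree $3$ then gives $\ell_j=c_ms_j/3$, and degree $4$ gives $c_m=0$. So the first $m$ components of $\xi$ vanish.

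To choose the $\alpha_i$, put $I=\{0,e_1,\dots,e_{m-1},3e_1\}$. There is a homomorphism $\mathbb Z^{m-1}\to\mathbb Z/(m+1)$ that is bijective on $I$: send $e_1$ to $1$ and the other $e_j$ to the residues different from $0,1,3$. At least $n(m+1)$ multi-indices satisfy $8\le|\alpha|\le k^*+8$, as we see by adding $8e_1$ to those of degree at most $k^*$. Hence we can choose distinct $\alpha_i$ with a common residue. The sets $\alpha_i+I$ are then disjoint.

Order monomials by lowest degree first, breaking ties lexicographically. The initial exponents of $1,s_1,\dots,s_{m-1},\chi$ are the elements of $I$. The generators of $E_2$ therefore have distinct initial monomials, all of degree at most $k^*+11$. All their coefficients must vanish, so $\xi=0$. ∎

## V. Discussion

**Comparison with model extraction in RL:** Richens et al. [7] recover a finite Markov model from a policy that handles many multi-step goals. Adamczyk [8] uses one value function and requires it to be invertible, which a continuous function on an open subset of $\mathbb R^n$ cannot be for $n\ge2$. Letcher et al. [9] obtain world models by inverting the Bellman equation for Q-values. Our results use only the safe set and the sign of one state-action function. In exchange, they require affine dependence on the input.

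**Comparison with inverse safety filtering:** Nguyen et al. [10] infer constraint parameters from filtered actions, using the dynamics. We take the constraint as known and recover the dynamics. Under the hypotheses of Theorem 1, exact query access to a filter therefore discloses the plant at every state with an interior crossing.

**Comparison with geometric results:** The counting technique of Theorem 1 is due to [11], and a related count for identification appears in [12]. The variation of linear sections of algebraic hypersurfaces is studied in [14]. Lemma 1 and Step 2 of Theorem 2 were suggested by the passage from generic lines to the ambient space in the Grauert–Mülich theorem [15] and in the study of foliations [16]. We do not use those theorems.

**Limitations:** The filter must be nearly least restrictive for its safe set. The expert-guided inequalities of [1] are one-sided and permit more conservative filters, which we do not cover. We assert nothing at states where all inputs are accepted. Two inputs are needed because, with one, a window is a single point. Some structure in the input is also needed: composing $f$ with any diffeomorphism preserving the safe set leaves all decisions unchanged. Finally, Assumption 2 is only a sufficient condition, and we give no efficient recovery algorithm.

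## VI. Case study

Consider the vehicle of [1], with state $(p_x,p_y,v,\Psi)$ and wheelbase $L_0$. Take the acceleration and the tangent of the steering angle as inputs. Its Euler discretization is control-affine, with
$$a(x)=(p_x+\tau v\cos\Psi,\ p_y+\tau v\sin\Psi,\ v,\ \Psi),\qquad b(x)=\tau\,[\,e_3,\ (v/L_0)e_4\,].$$
Assumption 1 holds for $v\ne0$, and $D=12$. These structured models form a null set, so the relevant result is Theorem 1.

For almost every polynomial perturbation of degree at most $49$ of a $C^2$ barrier, any regular arc of the decision boundary determines all twelve parameters. This includes the next position, which neither input affects. The position is encoded in the shape of the arc.

The encoding is faint, since $k^*=11$. For a generic $C^\infty$ barrier and a generic point of the arc, Theorem 4 bounds the model error on a rescaled input ball of radius $\tau$ by $C\varepsilon\tau^{-11}$. It also supplies two fixed control-affine models near the vehicle's that remain indistinguishable at accuracy of order $\tau^{11}$.

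## VII. Conclusions and future work

For control-affine plants with at least two independent inputs, the least restrictive filter of a generic smooth safe set determines the model wherever it has a regular decision boundary. For analytic safe sets, ambiguity beyond local affine symmetry, on a set of models of positive measure, requires a polynomial tangent field. A direct filter can still know much less than a model when its error is large relative to $\tau^{k^*}$.

It remains open whether the generic order equals $k^*$ for all $m\ge3$. Other open questions are efficient recovery and the extension to boundary pieces of the maximal safe set generated by unsaturated inputs.
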